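\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{A short pathwise proof of the convergence rates of the stochastic multi-gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{abstract}
The stochastic multi-gradient (SMG) method minimizes several objectives at once by moving against the shortest convex combination of their sampled gradients. Liu and Vicente proved that it converges at the rate $1/k$ for strongly convex objectives and $1/\sqrt{k}$ for convex ones, by estimating the conditional bias and second moment of this direction.

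We give a shorter proof, in which the sampled step is compared with the exact step after both have been projected. The sampling error then enters linearly, and the argument is deterministic until its last line. We obtain the same theorems, for the same stepsizes, with smaller constants and without assuming that the gradient estimates are unbiased or have finite variance.
\end{abstract}
}

\section{Introduction}

Decisions are often judged by several criteria at once, and in many applications these criteria can be accessed only through samples. One then faces the stochastic multi-objective optimization problem
\begin{equation}\label{problem}
\begin{array}{rl}
\min & (f_1(x),\ldots,f_m(x))^\top \;=\; (\E[f_1(x,w)],\ldots,\E[f_m(x,w)])^\top\\[0.5ex]
\text{s.t.} & x\in\X,
\end{array}
\end{equation}
where the $f_i:\R^n\to\R$ are continuously differentiable and $\X\subseteq\R^n$ is nonempty, closed, and convex. A feasible point is a (weak) Pareto minimizer when no feasible point is strictly better in every objective. For convex objectives, these points are the minimizers over $\X$ of the weighted sums
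\[
S(x,\lambda)\;=\;\sum_{i=1}^m\lambda_if_i(x),\qquad \lambda\in\Delta^m=\Big\{\lambda\in\R^m:\ \lambda\geq0,\ \sum_{i=1}^m\lambda_i=1\Big\},
\]
and the rates considered in this paper are expressed in terms of~$S$.

\subsection{Deterministic multi-objective optimization}

The multi-gradient method~\cite{FS,Des} steps against the minimum-norm element of the convex hull of the gradients. Its rates match those of gradient descent~\cite{FVV}. Its direction is more sensitive than a gradient, however, being in general only H\"older continuous with exponent~$1/2$~\cite{Sva}.

\subsection{Stochastic multi-objective optimization}

\subsubsection{Single objective}

The usual analysis of the projected stochastic gradient method~\cite{NJLS} expands the squared distance to a solution, conditions on the past, and appeals to unbiasedness and to a bound on the second moment. The resulting inequalities are then summed. Under strong convexity, Lacoste-Julien, Schmidt, and Bach~\cite{LSB} showed that giving weight~$s$ to the $s$-th inequality makes the sum telescope. The corresponding summation for convex functions on a bounded set is found in Zinkevich~\cite{Zin}. Another tradition treats errors as arbitrary perturbations of an exact iteration; see Combettes~\cite{Com} and Nedi\'c and Bertsekas~\cite{NB}. Our proof adopts this second point of view.

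\subsubsection{Multiple objectives}

The stochastic multi-gradient (SMG) method goes back to Mercier, Poirion, and D\'esid\'eri~\cite{MPD}. Liu and Vicente~\cite{LV} pointed out that unbiased gradient estimates still produce a biased direction. Their main result~\cite[Theorem~5.1]{LV} is an $\mathcal{O}(1/k)$ bound on a gap in~$S$ for strongly convex objectives. It is accompanied by a last-iterate bound under a further hypothesis and by an $\mathcal{O}(1/\sqrt{k})$ bound for convex objectives~\cite[Theorems~5.2 and~5.3]{LV}. All three require sampling errors of the order of the stepsize, and minimum-norm weights that depend in a Lipschitz way on the gradients.

Zhou et al.~\cite{Zhou} showed that the latter property fails in general. Several modified algorithms avoid it~\cite{Zhou,Fer,Xu}, and Huang and Chen~\cite{HC} recover it under a nondegeneracy condition. The SMG method itself was reanalyzed by Chen et al.~\cite{CFYC} and, by a short descent argument, by Chen~\cite{Chen}. Those two analyses bound a stationarity measure for unconstrained nonconvex problems, and do not yield the bounds of~\cite{LV} for the projected method. For these bounds we know of no proof other than the original one.

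\subsection{Contributions of this paper}

The proof in~\cite{LV} expands the squared distance along the \emph{sampled} direction and conditions on the current iterate. Three estimates have to be prepared for this step: one for the bias of the direction, one for its second moment, and one for the expected effect of the error in the weights.

We expand along the \emph{true} direction instead, and compare the two steps only after projecting them. Both then end in the bounded set~$\X$, on which the squared distance is a Lipschitz function. The sampling error is therefore never squared, with the following consequences.
\begin{itemize}
\item The second-moment estimate disappears, and so do the two hypotheses from which it was derived, unbiasedness and bounded variance.
\item No conditioning takes place, and the mean of the sampled direction is never formed. The other two estimates reduce to one triangle inequality, and probability is used only to take the expectation of the final sum.
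\item The constant is smaller, and the comparison point may depend on the whole run.
\end{itemize}
The summations that conclude the proofs are those of~\cite{LSB,Zin}, also used in~\cite{LV}, and the separation of gradient errors from weight errors is taken from~\cite{LV}. Comparing an inexact step with an exact one is an old device, as noted above. What we contribute is the observation that it replaces the stochastic part of the analysis. It can do so because the errors in~\cite{LV} already shrink with the stepsize; we make no claim about noise of constant size.

As a by-product, we show that the $\mathcal{O}(1/k)$ rate holds with no assumption on the weights once the stepsize is doubled.

\subsection{Organization of this paper}

Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:rates} contains the analysis, and the complete proof of the main theorem consists of Lemma~\ref{lem}, inequalities~\eqref{error} and~\eqref{onestep}, and the proof of Theorem~\ref{th:sc}. The rest of that section and the two appendices deal with the companion theorems and with the assumption on the weights. Section~\ref{sec:conc} concludes.

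\section{The stochastic multi-gradient method}\label{sec:method}

Given vectors $z_1,\ldots,z_m\in\R^n$, the method chooses weights by solving
\begin{equation}\label{sub}
\min_{\lambda\in\Delta^m}\ \Big\|\sum_{i=1}^m\lambda_iz_i\Big\|^2 .
\end{equation}
All norms are Euclidean, and $P_\X$ is the orthogonal projection onto~$\X$. The only property of $P_\X$ that we need is that it is nonexpansive and fixes the points of~$\X$.

\begin{algorithm}[H]
\caption{Stochastic Multi-Gradient (SMG) Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Take $x_1\in\X$ and deterministic stepsizes $\alpha_k>0$.
\For{$k=1,2,\ldots$}
\State Draw estimates $g_k^i$ of $\nabla f_i(x_k)$, $i=1,\ldots,m$.
\State Let $\lambda_k^g$ solve~\eqref{sub} for $z_i=g_k^i$, and set $g_k=\sum_{i=1}^m(\lambda_k^g)_i\,g_k^i$.
\State Set $x_{k+1}=P_\X(x_k-\alpha_kg_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The point $x_1$ may be random, which covers a run started at an earlier point~$x_0$. The \emph{true weights}~$\lambda_k$ solve~\eqref{sub} for $z_i=\nabla f_i(x_k)$, and the \emph{true multi-gradient} is $v_k=\nabla_xS(x_k,\lambda_k)$. Solutions of~\eqref{sub} are understood to be selected measurably. We denote the total sampling error by
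\[
\varepsilon_k\;=\;\sum_{i=1}^m\|g_k^i-\nabla f_i(x_k)\|.
\]

\section{Convergence rates for the stochastic multi-gradient method}\label{sec:rates}

We work under the following four assumptions.

\begin{assumption}\label{a:bound}(\textbf{Bounded region and gradients})
The diameter of $\X$ is at most $\Theta$, and $\|\nabla f_i(x)\|\leq B$ for all $i$ and all $x\in\X$.
\end{assumption}

\begin{assumption}\label{a:noise}(\textbf{Sampling error})
$\E[\varepsilon_k]\leq\sigma\alpha_k$ for all $k$.
\end{assumption}

\begin{assumption}\label{a:weights}(\textbf{Stability of the weights})
$\|\lambda_k^g-\lambda_k\|\leq\beta\varepsilon_k$ for all $k$.
\end{assumption}

\begin{assumption}\label{a:convex}(\textbf{Convexity with modulus $c\geq0$})
For all $i$ and all $x,y\in\R^n$,
\[
f_i(y)\;\geq\; f_i(x)+\nabla f_i(x)^\top(y-x)+\frac c2\|y-x\|^2 .
\]
\end{assumption}

The rates will be stated in terms of the constant
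\[
M\;=\;B^2+2\Theta\sigma\big(1+\beta\sqrt m\,B\big).
\]

Let us check that nothing is lost with respect to~\cite{LV}. There, $\X$ has diameter at most $\Theta$ and the gradients are $L$-Lipschitz, so Assumption~\ref{a:bound} holds with $B=M_\nabla+L\Theta$, where $M_\nabla$ bounds the gradients at one point of~$\X$. Their Assumption~5.2(b) bounds the conditional mean of $\|g_k^i-\nabla f_i(x_k)\|$ by $\alpha_k(C_i+\hat C_i\|\nabla f_i(x_k)\|)$. Summing over~$i$ gives Assumption~\ref{a:noise} with $\sigma=\sum_iC_i+mB\max_i\hat C_i$, which is their~$L_{\nabla S}$. Their Assumption~5.4 says that the solution of~\eqref{sub} is a $\beta$-Lipschitz function of $(z_1,\ldots,z_m)$, and Assumption~\ref{a:weights} retains this only for the pairs that occur in the run. Convexity is assumed in the same way. Finally, their constant is
\[
\bar M\;=\;L_g^2+2\Theta\sigma\big(1+\beta\sqrt{mn}\,B\big),\qquad
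L_g^2\;=\;m\sum_iG_i^2+m^2B^2\max_i(1+\hat G_i^2),
\]
where $G_i$ and $\hat G_i$ come from their variance bound. Hence $M\leq\bar M$, and Theorems~\ref{th:sc}, \ref{th:last}, and~\ref{th:cvx} below imply their Theorems~5.1, 5.2, and~5.3. Their Assumptions~5.2(a) and~5.2(c) are not used.

The whole analysis rests on the next lemma. It allows us to replace the sampled direction by any other one, at a cost that is linear in their difference.

\begin{lemma}\label{lem}
Let Assumption~\ref{a:bound} hold. For every $x_*\in\X$ and $v\in\R^n$,
\[
\|x_{k+1}-x_*\|^2\;\leq\;\|x_k-\alpha_kv-x_*\|^2+2\Theta\alpha_k\|g_k-v\|.
\]
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the distances from $x_*$ to $P_\X(x_k-\alpha_kg_k)$ and to $P_\X(x_k-\alpha_kv)$. All three points lie in~$\X$, so $a+b\leq2\Theta$. Nonexpansiveness gives $|a-b|\leq\alpha_k\|g_k-v\|$ and $b\leq\|x_k-\alpha_kv-x_*\|$. Now write $a^2=b^2+(a+b)(a-b)$.
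\end{proof}

We apply the lemma with $v=v_k$. By the triangle inequality and Assumption~\ref{a:weights},
\begin{equation}\label{error}
\|g_k-v_k\|=\Big\|\sum_i(\lambda_k^g)_i\big(g_k^i-\nabla f_i(x_k)\big)+\sum_i(\lambda_k^g-\lambda_k)_i\nabla f_i(x_k)\Big\|\leq\big(1+\beta\sqrt m\,B\big)\varepsilon_k .
\end{equation}
Thus $M_k=B^2+2\Theta\|g_k-v_k\|/\alpha_k$ satisfies $\E[M_k]\leq M$, by Assumption~\ref{a:noise}. Set
\[
r_k=\|x_k-x_*\|^2,\qquad \delta_k=S(x_k,\lambda_k)-S(x_*,\lambda_k).
\]
Averaging Assumption~\ref{a:convex} with weights $\lambda_k$ gives $v_k^\top(x_k-x_*)\geq\delta_k+\frac c2r_k$. Since $\|v_k\|\leq B$, expanding the square on the right-hand side of Lemma~\ref{lem} yields, for every realization of the run,
\begin{equation}\label{onestep}
2\alpha_k\delta_k\;\leq\;(1-c\alpha_k)r_k-r_{k+1}+\alpha_k^2M_k .
\end{equation}

\subsection{The strongly convex case}

The main theorem follows by adding up~\eqref{onestep}.

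\begin{theorem}\label{th:sc}(\textbf{rate $1/k$ for strongly convex objectives})
Suppose that Assumptions~\ref{a:bound}--\ref{a:convex} hold with $c>0$, and run Algorithm~\ref{alg} with $\alpha_k=\frac{2}{c(k+1)}$. Then, for all $x_*\in\X$ and $k\geq1$,
\[
\min_{s=1,\ldots,k}\E[S(x_s,\lambda_s)]-\E[S(x_*,\bar\lambda_k)]\;\leq\;\frac{2M}{c(k+1)},
\qquad\text{where }\ \bar\lambda_k=\frac{2}{k(k+1)}\sum_{s=1}^ks\lambda_s .
\]
\end{theorem}

\begin{proof}
Multiply~\eqref{onestep}, at index~$s$, by $s/(2\alpha_s)=cs(s+1)/4$. As $1-c\alpha_s=\frac{s-1}{s+1}$ and $s\alpha_s/2\leq1/c$, summation gives
\begin{equation}\label{path}
\sum_{s=1}^ks\delta_s\;\leq\;\frac c4\sum_{s=1}^k\big[(s-1)s\,r_s-s(s+1)\,r_{s+1}\big]+\frac1c\sum_{s=1}^kM_s\;\leq\;\frac1c\sum_{s=1}^kM_s .
\end{equation}
Take expectations and divide by $k(k+1)/2$. The right-hand side is then at most $2M/(c(k+1))$. Since $S$ is linear in~$\lambda$, the left-hand side becomes a weighted average of the numbers $\E[S(x_s,\lambda_s)]$, which is at least their minimum, minus $\E[S(x_*,\bar\lambda_k)]$.
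\end{proof}

Inequality~\eqref{path} holds for all $x_*\in\X$ simultaneously, so the theorem remains true when $x_*$ is random. This matters for the natural choice of~$x_*$, the Pareto minimizer associated with a limit~$\lambda_*$ of the weights, because that point generally depends on the entire run.

For this choice of $x_*$, a last-iterate bound is derived in~\cite{LV} from the conditions below. The requirement $L\Theta\leq B$ is automatically met by $B=M_\nabla+L\Theta$.

\begin{assumption}\label{a:limit}(\textbf{Limiting Pareto point})
The gradients $\nabla f_i$ are $L$-Lipschitz on $\R^n$, with $L\Theta\leq B$. The (possibly random) pair $(x_*,\lambda_*)\in\X\times\Delta^m$ satisfies $\nabla_xS(x_*,\lambda_*)=0$ and $\nabla_xS(x_*,\lambda_k)^\top(x_k-x_*)\geq0$ for all~$k$.
\end{assumption}

\begin{theorem}\label{th:last}
Suppose that Assumptions~\ref{a:bound}--\ref{a:limit} hold with $c>0$, and run Algorithm~\ref{alg} with $\alpha_k=\gamma/k$, where $\gamma>1/(2c)$. Then, for all $k\geq1$,
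\[
\E[\|x_k-x_*\|^2]\;\leq\;\frac{2\gamma^2M}{(2c\gamma-1)k},\qquad
\E[S(x_k,\lambda_*)-S(x_*,\lambda_*)]\;\leq\;\frac{L\gamma^2M}{(2c\gamma-1)k}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:last}. In~\cite[Theorem~5.2]{LV} the constant is a maximum that also involves the initial distance to~$x_*$, and this term turns out to be unnecessary.\footnote{The first bound of that theorem is printed with $\bar M^2$, whereas its proof gives~$\bar M$; we follow the proof. The value $\gamma=1/(2c)$ is admitted there, but it makes the bounds infinite.}

\subsection{The convex case}

When $c=0$, we add up~\eqref{onestep} so that the gaps $\delta_s$ receive equal weights.

\begin{theorem}\label{th:cvx}(\textbf{rate $1/\sqrt k$ for convex objectives})
Suppose that Assumptions~\ref{a:bound}--\ref{a:convex} hold with $c=0$, and run Algorithm~\ref{alg} with $\alpha_k=\bar\alpha/\sqrt k$, where $\bar\alpha>0$. Then, for all $x_*\in\X$ and $k\geq1$,
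\[
\min_{s=1,\ldots,k}\E[S(x_s,\lambda_s)]-\E[S(x_*,\bar\lambda_k)]\;\leq\;\frac{\Theta^2/(2\bar\alpha)+\bar\alpha M}{\sqrt k},
\qquad\text{where }\ \bar\lambda_k=\frac1k\sum_{s=1}^k\lambda_s .
\]
\end{theorem}

\begin{proof}
Let $h_s=\Theta^2-r_s\in[0,\Theta^2]$. Dividing~\eqref{onestep}, at index~$s$, by $\alpha_s$ gives
\[
2\delta_s\;\leq\;\frac{\sqrt s\,(h_{s+1}-h_s)}{\bar\alpha}+\alpha_sM_s\;\leq\;\frac{\sqrt s\,h_{s+1}-\sqrt{s-1}\,h_s}{\bar\alpha}+\alpha_sM_s .
\]
Hence $2\sum_{s=1}^k\delta_s\leq\sqrt k\,\Theta^2/\bar\alpha+\sum_{s=1}^k\alpha_sM_s$. Take expectations, use $\sum_{s=1}^k\alpha_s\leq2\bar\alpha\sqrt k$, divide by~$2k$, and bound the average from below by the minimum as before.
\end{proof}

\subsection{Dispensing with the assumption on the weights}

Assumption~\ref{a:weights} is restrictive~\cite{Zhou}, so it is worth recording what survives without it. The proofs of Theorems~\ref{th:sc} and~\ref{th:cvx} never use the fact that $\lambda_k$ solves~\eqref{sub}. Both theorems therefore hold with the sampled weights $\lambda_k^g$ in place of~$\lambda_k$, in which case Assumption~\ref{a:weights} is trivially true with $\beta=0$.

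For the true weights, the assumption cannot be deleted in the convex case (see Appendix~\ref{app:ex}). In the strongly convex case it can be traded for half of the modulus~$c$, by means of the H\"older continuity of the multi-gradient~\cite{Sva,CFYC}, which we rederive in~\eqref{holder}.

\begin{theorem}\label{th:free}
Suppose that Assumptions~\ref{a:bound}, \ref{a:noise}, and~\ref{a:convex} hold with $c>0$, and run Algorithm~\ref{alg} with $\alpha_k=\frac{4}{c(k+1)}$. Then, for all $x_*\in\X$ and $k\geq1$, and with $\bar\lambda_k$ as in Theorem~\ref{th:sc},
\[
\min_{s=1,\ldots,k}\E[S(x_s,\lambda_s)]-\E[S(x_*,\bar\lambda_k)]\;\leq\;\frac{4\left(B^2+(2\Theta+8B/c)\sigma\right)}{c(k+1)} .
\]
\end{theorem}

\begin{proof}
Let $u_k=\nabla_xS(x_k,\lambda_k^g)$, so that $\|u_k\|\leq B$ and $\|g_k-u_k\|\leq\varepsilon_k$. The minimality of~$\lambda_k^g$ gives $\|g_k\|\leq\|\sum_i(\lambda_k)_ig_k^i\|\leq\|v_k\|+\varepsilon_k$, and thus $\|u_k\|-\|v_k\|\leq2\varepsilon_k$. As $v_k$ is the minimum-norm point of a convex set containing~$u_k$, we have $v_k^\top(u_k-v_k)\geq0$. Therefore
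\begin{equation}\label{holder}
\|u_k-v_k\|^2\;\leq\;\|u_k\|^2-\|v_k\|^2\;\leq\;4B\varepsilon_k ,
\end{equation}
and Young's inequality yields
\[
u_k^\top(x_k-x_*)\;\geq\;\delta_k+\frac c2r_k-\|u_k-v_k\|\sqrt{r_k}\;\geq\;\delta_k+\frac c4r_k-\frac{4B\varepsilon_k}{c}.
\]
Lemma~\ref{lem} with $v=u_k$ now gives~\eqref{onestep} with $c/2$ in place of $c$ and $B^2+(2\Theta+8B/c)\varepsilon_k/\alpha_k$ in place of~$M_k$. The proof of Theorem~\ref{th:sc} applies with these substitutions.
\end{proof}

\section{Conclusions}\label{sec:conc}

When the sampling errors are of the order of the stepsize and the feasible region is bounded, each SMG step is a small perturbation of an exact projected step. The rates of Liu and Vicente follow from this fact one realization at a time, and neither the mean nor the variance of the stochastic multi-gradient has to be studied. We leave open whether an $\mathcal{O}(1/k)$ bound for the true weights holds without Assumption~\ref{a:weights} at the original stepsize $2/(c(k+1))$.

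\appendix

\section{Proof of Theorem~\ref{th:last}}\label{app:last}

The argument is the induction of~\cite{NJLS}, with separate care for the first iterations, in which $1-2c\alpha_k$ is not positive.

\medskip
\begin{proof}
Strong convexity and Assumption~\ref{a:limit} give
\[
v_k^\top(x_k-x_*)\;\geq\;\nabla_xS(x_*,\lambda_k)^\top(x_k-x_*)+cr_k\;\geq\; cr_k,
\]
and the minimality of $\lambda_k$ gives $\|v_k\|^2\leq\|\nabla_xS(x_k,\lambda_*)\|^2\leq L^2r_k$. With $a_k=\E[r_k]$, Lemma~\ref{lem} and~\eqref{error} then imply
\[
a_{k+1}\;\leq\;(1-2c\alpha_k+L^2\alpha_k^2)\,a_k+\alpha_k^2(M-B^2).
\]
The coefficient of $a_k$ is nonnegative because $L\geq c$. Setting $\theta=2c\gamma>1$ and using $L\Theta\leq B$, we obtain
\begin{equation}\label{rec}
a_{k+1}\;\leq\;\Big(1-\frac\theta k\Big)t+\frac{\gamma^2M}{k^2}\qquad\text{for every }t\in[a_k,\Theta^2].
\end{equation}

Let $Q=\gamma^2M/(\theta-1)$. We claim that $a_{k+1}\leq Q/k$ for all $k\geq1$. If $k\leq\theta$, which includes $k=1$, take $t=\Theta^2$ in~\eqref{rec}. Since $1-\theta/k\leq0$ and $\Theta^2\geq a_{k+1}$, we get $a_{k+1}\leq(1-\theta/k)a_{k+1}+\gamma^2M/k^2$, that is, $a_{k+1}\leq\gamma^2M/(\theta k)\leq Q/k$. If $k>\theta$, take $t=a_k$. By induction,
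\[
a_{k+1}\;\leq\;\frac Qk\left(\frac{k-\theta}{k-1}+\frac{\theta-1}{k}\right)\;\leq\;\frac Qk .
\]

The claim gives $a_k\leq2Q/k$ for $k\geq2$. For $k=1$ we have $a_1\leq\Theta^2\leq M/c^2\leq Q$, since $c\Theta\leq B$ and $(c\gamma)^2\geq2c\gamma-1$. This proves the first bound. The second follows from $S(x_k,\lambda_*)-S(x_*,\lambda_*)\leq\frac L2r_k$, which holds because $\nabla_xS(\cdot,\lambda_*)$ is $L$-Lipschitz and vanishes at~$x_*$.
\end{proof}

\section{The convex rate requires stable weights}\label{app:ex}

We show that, without Assumption~\ref{a:weights}, the left-hand side in Theorem~\ref{th:cvx} admits no bound $C/\sqrt k$ with $C$ depending only on $\Theta$, $B$, $\sigma$, and~$\bar\alpha$. The example exploits the sharpness of the H\"older exponent~$1/2$, known from~\cite{Sva,HC}.

Let $\bar\alpha=1/2$, fix $k$, and put $\tau=\sqrt{\alpha_k/6}$, so that $\tau^2\leq1/12$. Take $\X=[-1,1]\times\{0\}$, $x_1=0$, $f_1(x)=p^\top x$, and $f_2(x)=q^\top x$, where
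\[
p=(\tau,1),\qquad q=(-\tau,1+2\tau^2),\qquad q_\pm=q\pm(0,6\tau^2).
\]
For $s\leq k$ let $g_s^1=p$ and $g_s^2=q_\pm$, with independent fair signs, and use exact gradients afterwards. Assumptions~\ref{a:bound} and~\ref{a:noise} hold with $\Theta=B=2$ and $\sigma=1$. One computes
\[
p^\top(q-p)=0,\qquad p^\top(q_+-p)=6\tau^2\geq0,\qquad q_-^\top(p-q_-)=2\tau^2(1-8\tau^2)\geq0 .
\]
Hence $\lambda_s=(1,0)$, whereas $g_s$ equals $p$ or $q_-$ according to the sign. The first coordinate of $g_s$ is thus $\pm\tau$ with equal probabilities, and $\E[x_s]=0$ for $s\leq k$ by symmetry. For $x_*=(-1,0)$, the left-hand side in Theorem~\ref{th:cvx} equals $\tau=k^{-1/4}/\sqrt{12}$.

\end{document}
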